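# No I.I.D. Sampling Strategy Preconditions CholeskyQR Better Than the Gaussian Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized QR-CholeskyQR preconditions a tall matrix with $n$ columns by the $R$ factor of $l$ random rows or row combinations. We ask whether a distribution tailored to the given matrix, possibly biased, can yield a smaller condition number than a Gaussian sketch. We prove that asymptotically it cannot: at a fixed rate $l/n>1$, every matrix with i.i.d. rows has condition number at least $(\sqrt l+\sqrt n)/(\sqrt l-\sqrt n)-\varepsilon$, except with exponentially small probability. No assumption is made on the law of the rows. Equality forces an asymptotically unbiased strategy with rows of equal length, and a lower bound of order $n/(l-n+1)$ holds down to $l=n$.

## 1. Introduction

Many algorithms in numerical linear algebra need the reduced QR decomposition
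$$A=QR,\qquad A,Q\in\mathbb R^{m\times n},\quad R\in\mathbb R^{n\times n},\quad m\gg n .$$
CholeskyQR computes it with little communication, but loses orthogonality in proportion to $\operatorname{cond}(A)^2$. Repeating or shifting the algorithm reduces this loss [2, 3]. Fan, Guo and Lin [1] instead take the $R$ factor $R_1$ of a small random sample of $A$ and apply CholeskyQR to $X=AR_1^{-1}$. See [4, 5] for related preconditioners.

They bound $\operatorname{cond}(X)$ from above for uniform row extraction, leverage score sampling and the Gaussian ensemble. The Gaussian bound is the best of the three, and they point to the choice of rows as a promising direction. However, a comparison of upper bounds does not tell us which strategy is best. A Gaussian sketch ignores $A$, whereas probabilities and weights can be fitted to $A$. A preconditioner also need not estimate $A^TA$ without bias, so a deliberate bias might offset the spreading of the sample spectrum.

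We therefore ask: *is there any matrix, and any i.i.d. strategy designed for it, that does better than the Gaussian ensemble?* The Gaussian condition number at sampling rate $\gamma=l/n>1$ tends to
$$\kappa(\gamma)=\frac{\sqrt\gamma+1}{\sqrt\gamma-1}.$$
We prove three statements, valid for every full rank $A$ and every i.i.d. strategy.

- If $l\le\gamma n$ and $\kappa<\kappa(\gamma)$, then $\operatorname{cond}(X)\le\kappa$ has probability at most $e^{-cn}$ for large $n$ (Theorem 3.7).
- A strategy that attains $\kappa(\gamma)$ must, after truncation, be asymptotically unbiased and give its rows equal length in the coordinates of $Q$ (Theorem 3.8).
- For every integer $k>l-n$, the event $\operatorname{cond}(X)\le n/(5100k)$ has probability at most $8e^{-k/8}$ (Theorem 3.10).

Section 2 describes the strategies and earlier results. Section 3 contains the analysis, Section 4 shows that the bounds are sharp, and Section 5 gives two applications. One resolvent estimate is deferred to Appendix A.

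## 2. CholeskyQR and its sampling strategies

We assume that $A$ has full column rank, that $l\ge n$, and that arithmetic is exact.

### 2.1. The algorithm and i.i.d. strategies

**Algorithm 2.1** (randomized QR-CholeskyQR [1]).

1. Draw $P\in\mathbb R^{l\times m}$ and compute the $R$ factor $R_1$ of $PA$.
2. Form $X=AR_1^{-1}$.
3. Compute $[Q,R_2]=\texttt{CholeskyQR}(X)$ and set $R=R_2R_1$.

We put $\operatorname{cond}(X)=\infty$ if $R_1$ is singular. An *i.i.d. strategy* is one in which the rows of $P$ are independent and identically distributed. Their law may depend on $A$ in any way.

**Row extraction.** A row of $P$ equals $d_ie_i^T$ with probability $p_i$, for arbitrary weights $d_i$. Leverage score sampling takes $p_i=\|Q(i,:)\|^2/n$ and $d_i=\|Q(i,:)\|^{-1}$.

**Row combination.** A row of $P$ may be Gaussian, sparse, or drawn from any other distribution on $\mathbb R^m$.

Some restriction on $P$ is needed, since $P=Q^T$ gives $\operatorname{cond}(X)=1$.

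### 2.2. Existing results review

The Gaussian ensemble achieves $\kappa(\gamma)+o(1)$ [6]. The deterministic selection of Batson, Spielman and Srivastava [7] achieves the same value for every $A$. Nelson and Nguyen [8] proved lower bounds of the right order for oblivious sketches on worst-case inputs. These do not cover a strategy fitted to one input.

For isotropic rows, concentration of quadratic forms gives the Marchenko–Pastur law [9], and a stronger hypothesis gives the Gaussian spectral edges [10]. Neither hypothesis holds for general row extraction. Closest in spirit to our question is Mourtada's theorem [11] that Gaussian designs asymptotically minimize the least squares risk among i.i.d. designs. That risk is invariant under linear changes of coordinates, so one may assume isotropy. The condition number has no such invariance, and this is our main difficulty. Related optimality questions for frames are raised in [12], and [13] shows that well-invertible column subsets of sparse matrices are rare.

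A square matrix with i.i.d. rows has infinite expected condition number [14], but this says nothing about its typical size. Upper bounds of the right order for small singular values were proved by Rudelson and Vershynin [15], Wei [16] and Tatarko [17]. Fernandez and Polavarapu [18] recently obtained exponential tails under second moment and anti-concentration assumptions. These four works assume independent entries. Proposition 3.9 allows arbitrary dependence within a row and needs no anti-concentration, although unlike [18] it needs identically distributed rows.

## 3. Theoretical analysis

Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and trace norms. The starting point is an identity from [1].

**Proposition 3.1.** $\operatorname{cond}(X)=\operatorname{cond}(PQ)$.

*Proof.* If $PQ$ has full rank and $R$ factor $T$, then $R_1=TR$ and $X=QT^{-1}$. Otherwise both sides are infinite. ∎

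We therefore study an $l\times n$ matrix $Y$ whose rows $y_1^T,\dots,y_l^T$ are i.i.d. with an arbitrary law $\mu$. Put $S=Y^TY$ and $\nu=l\mu$. When it exists, put $\Sigma=\mathbb ES=\int yy^Td\nu$.

**Proposition 3.2** (McDiarmid and Efron–Stein inequalities [19]). *Let $F$ be a function of $N$ independent variables.*

*(a) If $F$ is real and changing one variable changes it by at most $1$, then $\mathbb P[F\ge\mathbb EF+t]$ and $\mathbb P[F\le\mathbb EF-t]$ are at most $e^{-2t^2/N}$ for $t\ge0$.*

*(b) If $F_i$ does not depend on the $i$-th variable, then $\mathbb E|F-\mathbb EF|^2\le\sum_i\mathbb E|F-F_i|^2$.*

By interlacing, (a) applies to the number of singular values above, or below, a fixed level.

Our first lemma replaces moment assumptions.

**Lemma 3.3.** *Suppose $\mathbb P[\operatorname{cond}(Y)\le\kappa]\ge2e^{-D}$. After multiplying $Y$ by a positive constant,*
$$\mathbb P[\sigma_1(Y)\le1]\ge e^{-D},\qquad \mathbb P[\sigma_n(Y)\ge1/\kappa]\ge e^{-D},\tag{3.1}$$
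*and there is a subset $\mathcal G$ of the unit ball with $\nu(\mathcal G^c)\le7D$ and $\int_{\mathcal G}yy^Td\nu\preceq2I$.*

*Proof.* Scale so that $1$ is a median of $\sigma_1(Y)$ conditional on $\operatorname{cond}(Y)\le\kappa$. This gives (3.1).

Let $E=\{\sigma_1(Y)\le1\}$, and let $f(y)=\mathbb P[E\mid y_1=y]/\mathbb P[E]$ be the density of one row given $E$. It vanishes outside the unit ball, and $\int f\,yy^Td\nu=\mathbb E[S\mid E]\preceq I$. By Jensen's inequality,
$$1=\mathbb E\prod_if(y_i)\ge\mathbb P[E]\;\mathbb E\Big[\prod_if(y_i)\Bigm|E\Big]\ge e^{-D}\exp\int f\log f\,d\nu .$$
Hence $\int(f\log f-f+1)\,d\nu\le D$. This integrand is nonnegative, and it exceeds $1/7$ where $f\le1/2$. Take $\mathcal G=\{f>1/2\}$. ∎

Consider now a sequence of laws with $n\to\infty$ and $n\le l=O(n)$. We call it *confined to $[a,b]$*, where $0<a\le b$, if

- $\|y\|\le K$ and $\|\Sigma\|\le K$ for a constant $K$, and
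- $\mathbb E\operatorname{tr}\varphi(S)=o(n)$ for every bounded continuous $\varphi$ that vanishes on $[a,b]$.

**Lemma 3.4.** *Suppose $\kappa_n\to\kappa$ and $\mathbb P[\operatorname{cond}(Y)\le\kappa_n]\ge e^{-o(n)}$. With the scaling and the sets of Lemma 3.3, $\mu(\mathcal G)\to1$ and the laws of $y\mathbf 1_{\mathcal G}(y)$ are confined to $[\kappa^{-2},1]$.*

*Proof.* Let $F$ count the eigenvalues of $S$ above $1$, or those below $\kappa_n^{-2}$. By (3.1) and Proposition 3.2(a),
$$e^{-o(n)}\le\mathbb P[F=0]\le e^{-2(\mathbb EF)^2/l},$$
so $\mathbb EF=o(n)$. Replacing the rows outside $\mathcal G$ by zero changes $S$ by a matrix of expected rank at most $\nu(\mathcal G^c)=o(n)$. Both expected counts therefore remain $o(n)$. ∎

Confinement alone forces a fixed point equation on each side of the spectrum. The proof is in Appendix A.

**Proposition 3.5.** *Let the laws be confined to $[a,b]$, and fix $0<a'<a$ and $b'>b$. There are deterministic positive definite matrices $G,H$, uniformly bounded together with their inverses, and sets $\mathcal Y$ with $\mu(\mathcal Y)\to1$ on which $y^THy<1$, such that*
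$$\Big\|\int\frac{yy^T}{1+y^TGy}\,d\nu-G^{-1}-a'I\Big\|_*=o(n),\tag{3.2}$$
$$\Big\|\int_{\mathcal Y}\frac{yy^T}{1-y^THy}\,d\nu+H^{-1}-b'I\Big\|_*=o(n).\tag{3.3}$$

Expressions of this kind appear in Lehner's formula for spectral edges [20] and in the barrier method of [7]. Since $G$, $H$ and $\Sigma$ need not commute, we compare the two equations by testing both against one matrix $M$. We choose $M$ by a regularized form of the scaling of Tyler [21] and Forster [22]. Write
$$u(y)=\frac{y^TGy}{1+y^TGy},\qquad v(y)=\frac{y^THy}{1-y^THy},$$
where $v$ is defined on $\mathcal Y$.

**Lemma 3.6.** *In the setting of Proposition 3.5, fix $\beta\in(0,1)$ and $\tau>0$. There is $M\succ0$ such that, with $h=y^TMy$ and $\rho=\beta\sqrt{h/(1+h)}$,*
$$n=\tau\operatorname{tr}M+\beta^2\int\frac h{1+h}\,d\nu,\tag{3.4}$$
*and, for large $n$,*
$$\big[a'(1+\beta)^2-b'(1-\beta)^2\big]\operatorname{tr}M+(1+\beta)^2J_-+(1-\beta)^2J_+\le9l.\tag{3.5}$$
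*Here*
$$J_-=\int h\,\frac{(u-\rho)^2}{u}\,d\nu,\qquad J_+=\int_{\mathcal Y}h\,\frac{(v-\rho)^2}{v}\,d\nu,$$
*and integrands containing the factor $h$ are zero at $y=0$.*

*Proof.* The continuous map
$$M\mapsto\Big(\tau I+\beta^2\int\frac{yy^T}{1+y^TMy}\,d\nu\Big)^{-1}$$
sends $\{0\preceq M\preceq I/\tau\}$ into itself. Brouwer's theorem gives a fixed point $M\succ0$. Expanding $\operatorname{tr}(MM^{-1})$ gives (3.4). For any $B\succ0$, the fixed point equation and the Cauchy–Schwarz inequality give
$$\operatorname{tr}(MB^{-1})=\operatorname{tr}(MB^{-1}M\cdot M^{-1})\ge\beta^2\int\frac{y^TMB^{-1}My}{1+h}\,d\nu\ge\int\frac{h\rho^2}{y^TBy}\,d\nu.\tag{3.6}$$

Multiply (3.2) and (3.3) by $M$ and take traces. The errors remain $o(n)$ because $\|M\|\le1/\tau$. Apply (3.6) with $B=G$ and $B=H$, noting that $1/(y^TGy)=1/u-1$ and $1/(y^THy)=1/v+1$. We obtain
$$a'\operatorname{tr}M\le\int h\Big(1-u-\frac{\rho^2}u+\rho^2\Big)d\nu+o(n)=\int h(1-\rho)^2d\nu-J_-+o(n),$$
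$$b'\operatorname{tr}M\ge\int_{\mathcal Y}h\Big(1+v+\frac{\rho^2}v+\rho^2\Big)d\nu-o(n)=\int h(1+\rho)^2d\nu+J_+-o(n).$$
The last step uses $h\le K^2/\tau$ and $\nu(\mathcal Y^c)=o(n)$.

Since $0\le h(\beta-\rho)\le1$, writing $L=\int h\,d\nu$ gives
$$a'\operatorname{tr}M+J_-\le(1-\beta)^2L+2l+o(n),$$
$$b'\operatorname{tr}M-J_+\ge(1+\beta)^2L-4l-o(n).$$
Eliminate $L$ and use $2(1+\beta)^2+4(1-\beta)^2\le8$. ∎

**Theorem 3.7** (Oversampled Case). *Let $\gamma>1$ and $1\le\kappa<\kappa(\gamma)$. There are $c>0$ and $n_0$, depending only on $\gamma$ and $\kappa$, such that for $n\ge n_0$, $n\le l\le\gamma n$ and every law $\mu$,*
$$\mathbb P[\operatorname{cond}(Y)\le\kappa]\le e^{-cn}.$$
*The same bound holds for $\operatorname{cond}(X)$, for every $A$ and every i.i.d. strategy.*

*Proof.* Otherwise there is a sequence with $n\to\infty$ along which the probability is at least $e^{-o(n)}$. Lemma 3.4 then gives laws confined to $[\kappa^{-2},1]$.

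Since $\kappa<\kappa(\gamma)$, we can choose $0<\beta<\gamma^{-1/2}$, $0<a'<\kappa^{-2}$ and $b'>1$ so that
$$d:=a'(1+\beta)^2-b'(1-\beta)^2>0 .$$
For large $n$, (3.4) and (3.5) give
$$\frac{(1-\beta^2\gamma)n}{\tau}\le\operatorname{tr}M\le\frac{9\gamma n}{d}.$$
This is false if $\tau$ was chosen small enough. The statement about $X$ follows from Proposition 3.1. ∎

We next ask which strategies attain the bound. Leverage score sampling makes $\Sigma$ a multiple of $I$ and gives all rows of $Y$ the same length. The terms $J_\pm$ show that both properties are asymptotically necessary.

**Theorem 3.8** (Equality Case). *Suppose $l/n\to\gamma\in(1,\infty)$, $\kappa_n\to\kappa(\gamma)$ and $\mathbb P[\operatorname{cond}(Y)\le\kappa_n]\ge e^{-o(n)}$. After multiplying $Y$ by a deterministic scalar, there are sets $\mathcal G$ with $\mu(\mathcal G)\to1$ such that*
$$\frac1n\Big\|\int_{\mathcal G}yy^Td\nu-I\Big\|_F^2\to0,\qquad \|y\|^2\to\frac1\gamma\ \text{ in probability}.$$

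*Proof.* Put $\alpha=\gamma^{-1/2}$. By Lemma 3.4 and a rescaling, we may work with truncated laws confined to $[a,b]=[(1-\alpha)^2,(1+\alpha)^2]$.

For small $\varepsilon>0$, apply Lemma 3.6 with
$$\beta=\alpha+\varepsilon,\qquad a'=a-\varepsilon^2,\qquad b'=b+\varepsilon^2,\qquad\tau=\varepsilon^2 .$$
The bracket in (3.5) is $4(1-\alpha^2)\varepsilon+O(\varepsilon^2)$. Thus $\operatorname{tr}M\le Cn/\varepsilon$ and $J_\pm\le Cn$ for large $n$, with $C$ independent of $\varepsilon$. By (3.4),
$$\beta^2\int\frac{d\nu}{1+h}=\beta^2l-n+\tau\operatorname{tr}M\le C\varepsilon n .$$
So the set $\{h\ge\varepsilon^{-1/2}\}$ has $\mu$-measure at least $1-C\sqrt\varepsilon$, and $|\rho-\alpha|\le2\sqrt\varepsilon$ on it. Over its intersection with $\mathcal Y$, the $\mu$-integrals of $(u-\rho)^2/u$ and $(v-\rho)^2/v$ are at most $C\sqrt\varepsilon$.

For fixed $\varepsilon$ we also have
$$\int u\,d\nu=n+a'\operatorname{tr}G+o(n),\qquad\operatorname{tr}(\Sigma H)=\int_{\mathcal Y}\frac v{1+v}\,d\nu+o(n).\tag{3.7}$$
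The first identity is (3.2) tested against $G$, and the second holds because $H$ is bounded. Now let $\varepsilon=\varepsilon_n\to0$ so slowly that these estimates, (3.2), (3.3) and $\mu(\mathcal Y)\to1$ all remain valid. Then $u,v\to\alpha$ in probability.

Pass to any subsequence on which $s_j=\lim n^{-1}\operatorname{tr}\Sigma^j$ exists for $j=1,2$. By (3.7) and (3.2),
$$\frac{\operatorname{tr}G}n\to\frac1{\alpha(1-\alpha)},\qquad\frac{\operatorname{tr}G^{-1}}n\to(1-\alpha)(s_1-1+\alpha).\tag{3.8}$$
The product of these limits is at least $1$, so $s_1\ge1$. By (3.7), (3.3) and $v\ge0$,
$$\frac{\operatorname{tr}(\Sigma H)}n\to\frac1{\alpha(1+\alpha)},\qquad\limsup\frac{\operatorname{tr}(\Sigma H^{-1})}n\le(1+\alpha)^2s_1-(1+\alpha)s_2 .$$
The inequality $(\operatorname{tr}\Sigma)^2\le\operatorname{tr}(\Sigma H)\operatorname{tr}(\Sigma H^{-1})$ now gives
$$0\le s_2-s_1^2\le(1+\alpha)s_1(1-s_1).$$
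Hence $s_1=s_2=1$, which is the first claim.

By (3.8), the eigenvalues $g_i$ of $\alpha(1-\alpha)G$ and their reciprocals both have mean tending to $1$. Therefore $\sum_i(g_i-1)^2/g_i=o(n)$, and Cauchy–Schwarz gives $\sum_i|g_i-1|=o(n)$. Since $\|\Sigma\|\le K$,
$$\int\big|\alpha(1-\alpha)\,y^TGy-\|y\|^2\big|\,d\nu=o(n).$$
Finally $y^TGy=u/(1-u)\to\alpha/(1-\alpha)$ in probability, so $\|y\|^2\to\alpha^2$. ∎

When $l/n\to1$, Theorem 3.7 shows only that the condition number diverges. To find the rate, we estimate $Y^{-T}$ on the orthogonal complement of most of the rows, as in [15, 16]. In place of anti-concentration, we use the fact that two independent, identically distributed subspaces of half the ambient dimension must overlap.

**Proposition 3.9.** *Let $l=n$. Suppose the pairs $(y_i,\chi_i)$ are i.i.d., with $\chi_i\in\{0,1\}$, $\mathbb P[\chi_i=0]\le1/32$ and $\mathbb E[\chi_iy_iy_i^T]\preceq I$. For every integer $1\le k\le n/32$,*
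$$\mathbb P\Big[\sigma_{n+1-k}(Y)>\frac{3600\,k}{\sqrt n}\Big]\le4e^{-k/8}.$$

*Proof.* We may assume that $Y$ is almost surely invertible. Indeed, replace $y_i$ by $(y_i+\delta g_i)/\sqrt{1+\delta^2}$, with independent standard Gaussian vectors $g_i$, and let $\delta\to0$ using Fatou's lemma.

Put $t=16k$ and $N=\lfloor n/t\rfloor-1\ge n/(3t)$. Choose disjoint index sets $J_0,\dots,J_N$ of size $t$. Let $U$ be the $t$-dimensional orthogonal complement of the rows outside $J_0$. Every $x\in U$ has the expansion $x=\sum_ic_iy_i$ with $c=Y^{-T}x$. Let $C_j$ be the linear map $x\mapsto(c_i)_{i\in J_j}$ on $U$.

Fix $j\ge1$ and condition on the rows outside $J_0\cup J_j$. Their orthogonal complement $V$ has dimension $2t$. The projections $z_i$ of the remaining rows onto $V$ are i.i.d. Let $\Pi_0$ and $\Pi_j$ be the orthogonal projections onto the spans of $(z_i)_{i\in J_0}$ and $(z_i)_{i\in J_j}$, and let $Z_j$ have columns $(z_i)_{i\in J_j}$. Then $U$ is the kernel of $\Pi_j$ in $V$. Projecting the expansion of $x$ gives
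$$B:=(I_V-\Pi_0)|_U=(I_V-\Pi_0)Z_jC_j.\tag{3.9}$$

First we bound $B$ from below. We have
$$\|B\|_F^2=\operatorname{tr}\big[(I_V-\Pi_0)(I_V-\Pi_j)\big]=\operatorname{tr}(\Pi_0\Pi_j),$$
and, conditionally,
$$\mathbb E\operatorname{tr}(\Pi_0\Pi_j)=\operatorname{tr}\big[(\mathbb E\Pi_0)^2\big]\ge\frac{t^2}{2t}=\frac t2 .$$
Changing one $z_i$ changes $\operatorname{tr}(\Pi_0\Pi_j)$ by at most $1$. So $\|B\|_F^2\ge3t/8$ except with probability $e^{-t/64}$. Since $B$ is a contraction on a space of dimension $t$, this implies $\sigma_{t/4}(B)^2\ge1/8$.

Next we bound $Z_j$ from above. Its columns with $\chi_i=1$ have expected total squared norm at most $2t^2$. The expected number of other columns is at most $t/32$. Hence the expected number of squared singular values above $64t$ is at most $t/16$. By Proposition 3.2(a), $\sigma_{t/8+1}(Z_j)^2\le64t$ except with probability $e^{-t/128}$.

By (3.9), $\sigma_{t/4}(B)\le\sigma_{t/8+1}(Z_j)\,\sigma_{t/8}(C_j)$. Therefore
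$$\sigma_{t/8}(C_j)^2\ge\frac1{512t}\tag{3.10}$$
except with probability $2e^{-t/128}$. By Markov's inequality, (3.10) holds for at least $N/2$ indices $j$, except with probability $4e^{-t/128}=4e^{-k/8}$. On that event
$$\sum_jC_j^TC_j\succeq\frac N{1024t}\,\overline\Pi,$$
where $\overline\Pi$ is an average of orthogonal projections of rank $t/8$ in $U$.

The $t$ eigenvalues of $\overline\Pi$ lie in $[0,1]$ and sum to $t/8$. So at least $t/16=k$ of them are at least $1/16$. Since $\|Y^{-T}x\|^2\ge\sum_j\|C_jx\|^2$ on $U$,
$$\sigma_k(Y^{-1})^2\ge\frac N{16384\,t}\ge\frac n{(3600k)^2}.\qquad∎$$

**Theorem 3.10** (Nearly Square Case). *For every $l\ge n$, every law $\mu$ and every integer $k>l-n$,*
$$\mathbb P\Big[\operatorname{cond}(Y)\le\frac n{5100\,k}\Big]\le8e^{-k/8}.$$
*The same bound holds for $\operatorname{cond}(X)$, for every $A$ and every i.i.d. strategy.*

*Proof.* We may assume $k\le n/32$, since otherwise the event is empty. Suppose its probability is $2e^{-D}>8e^{-k/8}$, so that $D<k/8$. After scaling, Lemma 3.3 gives
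$$\mathbb P\Big[\sigma_n(Y)\ge\frac{5100k}n\Big]>4e^{-k/8},\qquad\mu(\mathcal G^c)\le\frac1{32},\qquad\int_{\mathcal G}yy^Td\mu\preceq\frac2nI .$$
Let $Y_0$ consist of the first $n$ rows. Interlacing gives $\sigma_n(Y)\le\sigma_{n+1-k}(Y_0)$. Apply Proposition 3.9 to $\sqrt{n/2}\,Y_0$ with $\chi_i=\mathbf 1_{\mathcal G}(y_i)$. Since $3600\sqrt2<5100$, we reach a contradiction. ∎

**Summary.** The Gaussian ensemble is optimal, constant included, at every fixed sampling rate above $1$. It is optimal up to an absolute factor for $n\le l\le2n$. The constants $c$ and $n_0$ in Theorem 3.7 are not explicit, and we have not determined the best factor when $l-n=o(n)$.

## 4. Sharpness and numerical values

### 4.1. Dependence on the sampling rate

The singular values of an $l\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ [6]. So $\kappa(\gamma)$ cannot be increased in Theorem 3.7. For $l\le2n$, the typical Gaussian condition number is $O(n/(l-n+1))$ [23], which matches Theorem 3.10.

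Uniform row extraction also attains $\kappa(\gamma)$ when $Q$ is Haar distributed and $l^2/m\to0$. To see this, write $Q=\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ Gaussian. With probability tending to one, no row is drawn twice and $\operatorname{cond}(\Gamma)=1+o(1)$. Randomly oriented test matrices are thus a best case for Algorithm 2.1.

| Sampling rate $\gamma$ | 1.2 | 1.5 | 2 | 4 | 9 |
|---|---|---|---|---|---|
| Optimal limit $\kappa(\gamma)$ | 21.95 | 9.90 | 5.83 | 3 | 2 |

Fan, Guo and Lin observed a condition number of about $20$ at rate $1.2$, close to the first entry. Theorem 3.7 shows that no choice of probabilities or weights improves these limits.

### 4.2. The probability bounds

Let $l=n$ and sample coordinate vectors uniformly. Then $\operatorname{cond}(Y)=1$ with probability $n!/n^n\ge e^{-n}$, so the exponent in Theorem 3.7 has the right order. The same law typically gives a singular sample for all $l=O(n)$. Hence the conditions of Theorem 3.8 are not sufficient.

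More generally, split the coordinates into $n/d$ blocks of size $d$. Let each of $n$ rows be standard Gaussian on a uniformly chosen block. Every block receives exactly $d$ rows with probability at least $(c/\sqrt d)^{n/d}$. Each block then has all its singular values in $[c/\sqrt d,C\sqrt d]$ with probability at least $1/2$, independently. Thus
$$\mathbb P[\operatorname{cond}(Y)\le C'd]\ge\exp\big(-C'(n/d)\log(2d)\big).$$
Taking $d$ of order $n/k$ shows that, for $l=n$, the exponent in Theorem 3.10 is optimal up to a logarithmic factor.

## 5. Applications

### 5.1. Counting well-conditioned submatrices

Fix $\gamma$, $\kappa$, $c$ and $n_0$ as in Theorem 3.7, with $n\ge n_0$ and $n\le l\le\gamma n$. Let $W$ be any $m\times n$ matrix with $m\ge\max(2\gamma,2\gamma^2/c)\,n$.

A sample of $l$ uniform row indices has no repetition with probability at least $e^{-l^2/m}\ge e^{-cn/2}$. Conditioning on this event shows that *at most a fraction $e^{-cn/2}$ of the $l$-row submatrices of $W$ have condition number at most $\kappa$*. Taking $W=\operatorname{diag}(d_i)\,Q$ extends Theorem 3.7 to uniform extraction without replacement, with arbitrary weights.

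### 5.2. Random combinatorial matrices

Let the rows of an $n\times n$ matrix $Y$ be independent uniform $0/1$ vectors with exactly $d$ ones. For $d=pn$ with $p\in(0,1/2]$ fixed, Li, Litvak and Yu [24] proved
$$\mathbb P\big[\sigma_n(Y)>t\sqrt d/n\big]\le C_p\big(t^{-1/2}+d^{-1/2}\big).$$

Project the rows onto the orthogonal complement of the all-ones vector. This changes $Y$ by a matrix of rank one. The resulting matrix $Y'$ has i.i.d. rows with second moment matrix at most $(d/n)I$. Since $\sigma_n(Y)\le\sigma_{n-1}(Y')$, Proposition 3.9 gives
$$\mathbb P\big[\sigma_n(Y)>3600\,k\sqrt d/n\big]\le4e^{-k/8},\qquad2\le k\le n/32 .$$
This tail is exponential, has absolute constants, and holds for every $d$.

## Appendix A. Proof of Proposition 3.5

We use the standard leave-one-out resolvent method [25]. The concentration of quadratic forms that this method usually assumes is derived here from confinement.

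For a function $f$, write $T_f=\int f\,yy^Td\nu$. For complex $B$ and $f$,
$$\int|y^TBy|^2d\nu\le K^3\|B\|_F^2,\qquad\|T_f\|_F^2\le K^3\int|f|^2d\nu,\tag{A.1}$$
where the second bound is dual to the first. Also $\|T_f\|\le K\sup|f|$ and $\|T_f\|_*\le K^2\int|f|\,d\nu$.

We have $\mathbb E\operatorname{tr}S^2\le lK^4+\operatorname{tr}\Sigma^2=O(n)$. By truncation, the relation $\mathbb E\operatorname{tr}\varphi(S)=o(n)$ therefore extends to continuous $\varphi$ of at most linear growth that vanish on $[a,b]$.

**Step 1: large inner products are rare.** We claim that
$$\Delta:=\iint(y^Ty')^4\,d\nu(y)\,d\nu(y')=o(n).$$
Fix $\delta>0$ and put $\lambda(y)=\nu\{y':|y^Ty'|>\delta\}\le K^3/\delta^2$. Then $\Delta\le\delta^2\operatorname{tr}\Sigma^2+K^8\int\lambda\,d\nu$. So it suffices to show that $\lambda\to0$ in $\mu$-probability.

Otherwise $\mu\{\lambda\ge p\}\ge p$ along a subsequence, for some $p>0$. Fix an integer $j$ with $j\delta^2\ge bK^2+1$, and draw $y\sim\mu$ independently of $Y$. If $\lambda(y)\ge p$, the number of rows with $|y^Ty_i|>\delta$ dominates a binomial variable with parameters $l$ and $p/l$. This number is at least $j$ with probability bounded away from zero, and in that case
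$$y^T(S-b)_+y\ge y^TSy-b\|y\|^2\ge1 .$$
This contradicts $\mathbb E\,y^T(S-b)_+y\le(K/l)\,\mathbb E\operatorname{tr}(S-b)_+\to0$, and proves the claim.

The tensor $\Theta=\int y^{\otimes4}d\nu$ has $\|\Theta\|^2=\Delta$. Consequently, for every complex matrix $B$,
$$\iint|y^TBy'|^4d\nu\,d\nu=\Theta^T(B\otimes B\otimes\bar B\otimes\bar B)\Theta\le\|B\|^4\Delta.\tag{A.2}$$

**Step 2: the equation off the real axis.** Let $x\in\{a',b'\}$ and $z=x+\mathrm i\eta$, with $0<\eta<1$ fixed. Constants in this step may depend on $\eta$. Put $y=y_l$ and
$$\mathcal R=(S-z)^{-1},\qquad\mathcal R'=(S-yy^T-z)^{-1},\qquad\omega=1-y^T\mathcal Ry .$$
These quantities are bounded. The Sherman–Morrison formula gives
$$\omega(1+y^T\mathcal R'y)=1,\qquad\mathcal Ry=\omega\mathcal R'y,\qquad\mathcal R'-\mathcal R=\omega\mathcal R'yy^T\mathcal R'.\tag{A.3}$$
Define $G_z=\mathbb E\mathcal R$ and $w_z(y)=\mathbb E[\omega\mid y]$.

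For $i<l$, let $\mathcal R_i'$ be the resolvent with row $i$ also removed. The last identity in (A.3), applied to that row, gives $|y^T(\mathcal R'-\mathcal R'_i)y|\le C|y^T\mathcal R_i'y_i|^2$. Apply Proposition 3.2(b) conditionally on $y$, and then (A.2) conditionally on $\mathcal R_i'$. This yields
$$\mathbb E|y^T(\mathcal R'-\mathbb E\mathcal R')y|^2\le C\Delta/l\to0 .$$
Since $\|\mathbb E\mathcal R'-G_z\|_F\le C$, (A.1) lets us replace $\mathbb E\mathcal R'$ by $G_z$ here. The first identity in (A.3) then gives
$$\int|w_z(1+y^TG_zy)-1|\,d\mu\to0.\tag{A.4}$$

Take a second copy, marked by tildes, that is independent given $y$. Then $\omega-\tilde\omega=\omega\tilde\omega\,y^T(\tilde{\mathcal R}'-\mathcal R')y$, so $\mathbb E|\omega-w_z|^2\to0$. By symmetry of the rows and (A.3),
$$I+zG_z=\mathbb E[\mathcal RS]=l\,\mathbb E[\omega\mathcal R'yy^T]=\mathbb E[\mathcal R'T_\omega].$$
In $T_\omega$, the first $l-1$ rows are held fixed and $\omega$ is a function of $y$. By (A.1), $\mathbb E\|T_\omega-T_{w_z}\|_F=o(\sqrt n)$. Hence
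$$\|G_z(T_{w_z}-zI)-I\|_F=o(\sqrt n).\tag{A.5}$$

**Step 3: passage to the real axis.** Let $\pi(t)$ be the point of $[a,b]$ nearest to $t$, and set
$$g(t)=\frac1{\pi(t)-x},\qquad G_x=\mathbb E\,g(S),\qquad w(y)=1-\mathbb E[y^Tg(S)y\mid y].$$
From now on $C$ is independent of $\eta$. The function $g$ has constant sign and is bounded away from $0$ and $\infty$. So $G_x$ is definite, and $\|G_x\|$, $\|G_x^{-1}\|$ and $|w|$ are at most $C$.

On $[a,b]$ we have $|g(t)-(t-z)^{-1}|\le C\eta$. For $E=\mathcal R-g(S)$, confinement therefore gives
$$\mathbb E\|E\|_F^2\le C\eta^2n+o(n),$$
$$\mathbb E\sum_i|y_i^TEy_i|^2\le K^2\,\mathbb E\operatorname{tr}(E^*ES)\le C\eta^2n+o(n).$$
Measure matrices in $n^{-1/2}\|\cdot\|_F$ and functions in $L^2(\mu)$. By these bounds and (A.1), the four objects
$$G_z,\qquad w_z,\qquad y^TG_zy,\qquad T_{w_z}-zI$$
are within $C\eta+o(1)$ of the bounded objects $G_x$, $w$, $y^TG_xy$ and $T_w-xI$, respectively. By Cauchy–Schwarz, the corresponding products are within $C\eta+o(1)$ in $n^{-1}\|\cdot\|_*$ and $L^1(\mu)$. Since $\eta$ is arbitrary and $G_x^{-1}$ is bounded, (A.4) and (A.5) imply
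$$\int|w(1+y^TG_xy)-1|\,d\mu\to0,\qquad\|T_w-G_x^{-1}-xI\|_*=o(n).\tag{A.6}$$

For $x=a'$, put $G=G_x\succ0$. By (A.6), $w-1/(1+y^TGy)\to0$ in $L^1(\mu)$, and (3.2) follows.

For $x=b'$, put $H=-G_x\succ0$. Here $1\le w\le C$. Let $\mathcal Y=\{1-y^THy\ge1/(2C)\}$. Outside $\mathcal Y$ we have $w(1-y^THy)\le1/2$, so (A.6) gives $\mu(\mathcal Y)\to1$. It also gives $w-\mathbf 1_{\mathcal Y}/(1-y^THy)\to0$ in $L^1(\mu)$, and (3.3) follows. ∎
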